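# No Accuracy Can Be Boosted Without Interaction in Locally Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that is somewhat accurate on every distribution can be boosted to any accuracy. This remains true under local differential privacy (LDP), at the price of several rounds of communication with the users. We ask whether a non-interactive learner that is already very accurate, say with error 1%, can always be improved without interaction.

We show that it cannot. For every $\alpha\in(0,1/2)$ we construct a class of large-margin linear separators for which, in one round, any constant error above $\alpha$ takes polynomially many samples and any constant error below $\alpha$ takes exponentially many. Two rounds suffice for any error. For classes closed under negation and projections the answer is different: any constant error below $1/4$ can be improved without interaction, and conjunctions together with disjunctions have threshold exactly $1/4$. For partial classes we determine, up to a constant factor, how many rounds are needed to boost from error at most $1/3$. The results are proved for statistical queries, and the one-round thresholds also hold under communication constraints.

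## 1 Introduction

In the local model of differential privacy [KLNRS11], each user randomizes their example before sending it to an untrusted server. We study distribution-independent learning in this model. An algorithm $\mathcal A$ *learns* a class $C$ of functions $X\to\{-1,1\}$ *with error* $\alpha$ if, for every $f\in C$ and every distribution $D$ over $X$, its hypothesis $h$ satisfies
$$\mathbb E_{\mathcal A}\Pr_{x\sim D}[h(x)\ne f(x)]\le\alpha .$$
With interaction, the value of $\alpha$ hardly matters. Boosting [Sch90, Fre95] can be implemented with statistical queries (SQ) [Kea98, AD98], and hence under LDP. However, each step of boosting reweights the data according to earlier hypotheses, and so costs a round.

Daniely and Feldman [DaF19] showed that a class closed under negation can be learned non-interactively only if it embeds into linear separators with a large margin. Dagan and Feldman [DF20] showed that a large margin is not enough. For margin $\gamma$, error $1/2-\Theta(\gamma)$ is easy in one round, while error $1/2-\gamma^{1-c}$ takes exponentially many samples for every constant $c\in(0,1)$. So a vanishing advantage cannot be boosted without interaction.

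This suggests a question. Is there a level of accuracy from which non-interactive boosting becomes possible? For *agnostic* learning there is. Edmonds, Nikolov and Pitassi [ENP22] characterize its non-interactive sample complexity by the approximate $\gamma_2$ norm, up to a factor $\log|C|$. Standard error reduction for that norm turns a sufficiently small constant excess error into any other constant, at polynomial cost. One might expect the same in the realizable case, where a learner with error 1% must already cope with distributions concentrated on the hardest part of the domain.

### 1.1 Our Results

We show that no such level exists. In fact, every constant is the exact limit of non-interactive learning for some class. Throughout, $\alpha$ and $\xi$ are constants, $d$ is sufficiently large, and $\epsilon\in(0,1]$ is the privacy parameter. A function $f$ has margin $\gamma$ on $X$ if some $\omega\ne0$ satisfies $f(x)\langle\omega,x\rangle\ge\gamma\|\omega\|_2\|x\|_2$ for all $x\in X$.

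**Theorem 1.** *Fix $\alpha\in(0,1/2)$. There are sets $X_d\subseteq\{-1,1\}^{\mathrm{poly}(d)}$ and classes $C_d$ of linear separators with margin $1/\mathrm{poly}(d)$ on all of $X_d$, such that for every $\xi>0$:*

1. *A non-interactive $\epsilon$-LDP algorithm learns $C_d$ with error $\alpha+\xi$ from $d^{O_\xi(1)}/\epsilon^2$ samples.*
2. *Every non-interactive $\epsilon$-LDP algorithm that learns $C_d$ with error $\alpha-\xi$ uses $2^{\Omega(d)}$ samples.*
3. *A two-round $\epsilon$-LDP algorithm learns $C_d$ with error $\xi$ from $\mathrm{poly}(d/\xi)/\epsilon^2$ samples.*

The lower bound allows arbitrary hypotheses. The upper bounds concern samples, not running time.

**Proof technique:** For a fixed distribution, a threshold at $\alpha$ is easy to arrange: place a hard problem on a $2\alpha$ fraction of the mass. Here the adversary can move all the mass onto the hard part. We therefore build a problem whose hard part gives away its own solution when it receives too much mass. Moment matching, as in [DF20], keeps it hidden below the threshold. A list-decoding argument exposes it above the threshold.

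**Classes closed under negation and projections:** A *projection* of a function on $\{0,1\}^d$ replaces each variable by a constant or by a literal over a new set of variables, of any size. Families such as decision lists, linear threshold functions and small decision trees are closed under negation and projections. For families with these closure properties there is a level from which boosting is possible, and it is $1/4$.

**Theorem 2.** *Fix $\xi\in(0,1/4)$.*

1. *The class of all conjunctions and all disjunctions over $\{0,1\}^d$ is learnable by a non-interactive $\epsilon$-LDP algorithm with error $1/4+\xi$ from $\mathrm{poly}(d/\xi)/\epsilon^2$ samples. Error $1/4-\xi$ requires $2^{\Omega(\sqrt{\xi d})}$ samples.*
2. *Let $(C_d)$ be closed under negation and projections. If for some constant $k$ all its functions depend on at most $k$ variables, then it is non-interactively learnable with any constant error from $\mathrm{poly}(d)/\epsilon^2$ samples. Otherwise, error $1/4-\xi$ requires $d^{\omega(1)}$ samples non-interactively.*

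Conjunctions alone are non-interactively learnable with any error [Kea98]. So non-interactive learnability is not preserved when a class is joined with its negation.

**More rounds:** Standard boosting turns one-round error $\alpha$ into $R$-round error about $(4\alpha(1-\alpha))^{R/2}$. Exponential decay is the best possible, even for algorithms tailored to the class. We prove this for *partial* classes, in which each concept is defined on a subset of the domain and $D$ is supported on that subset.

**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and $R\ge1$. There are partial classes over $\{0,1\}^{(R+2)d}$ that, for every $\xi>0$, are non-interactively learnable with error $\alpha+\xi$ from $d^{O_\xi(1)}/\epsilon^2$ samples, while every $R$-round $\epsilon$-LDP algorithm with error*
$$\alpha\left(\frac{\alpha}{1-\alpha}\right)^{R-1}-\xi$$
*uses $2^{\Omega(d)}$ samples.*

Thus, for constants $\alpha'<\alpha\le1/3$, reaching error $\alpha'$ from one-round error $\alpha$ takes $\Theta(\log(1/\alpha')/\log(1/\alpha))$ rounds in the worst case over partial classes.

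**Communication constrained setting:** The thresholds of Theorems 1 and 2 persist when privacy is replaced by a bound on the length of each user's message. See Section 6.

**Future work:** The exponent in Theorem 1(1) is $O(\xi^{-2}\log^2(1/\xi))$. We do not know whether it can be made independent of $\xi$. We also do not know whether Theorem 3 holds for total classes when $R\ge2$.

### 1.2 Related Work

The closest work is [DF20]. We take from it the idea of hiding a value by matching moments, and the two-block construction of Section 4. The masked parity problem of [KLNRS11] has non-interactive error $1/4$ under the uniform distribution, and introduced the idea of a key that is learned in one round and used in the next. It is not SQ learnable over all distributions, so boosting does not apply to it. Feldman [Fel11] showed that weak and strong learning differ under another restriction, to correlational queries.

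Lower bounds on the number of boosting rounds appear in [Fre95, KL23, LWY24, CHL24]. They concern boosters that call an adversarial weak learner as a black box. Our bounds hold for all algorithms in the model.

Several tools are borrowed. Lemma 1 is a form of the dual polynomial for OR [Špa08], and Lemma 2 is the basic calculation of the pattern matrix method [She11]. Lemma 3 combines polynomial majorants of halfspaces [DGJSV10] with the arguments behind the level-$k$ inequality and the Johnson bound. Lemma 4 uses Shamir's secret sharing [Sha79].

## 2 Preliminaries

### 2.1 Models of Computation

**Local differential privacy:** An $\epsilon$-*randomizer* is a randomized map whose output probabilities on any two inputs differ by a factor of at most $e^\epsilon$. An $R$-round $\epsilon$-LDP algorithm divides its i.i.d. labeled examples into $R$ batches and sees each example once, through an $\epsilon$-randomizer. The randomizers of a batch may depend on the outputs of earlier batches. *Non-interactive* means $R=1$.

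**Statistical queries:** For a measure $\mu$, write $\mu(q)=\sum_x\mu(x)q(x)$. Let $P$ be the distribution of labeled examples. A query is a function $q:X\times\{-1,1\}\to[-1,1]$, and an oracle of tolerance $\tau$ returns a value within $\tau$ of $P(q)$.

An algorithm has *complexity* $T$ if it makes at most $T$ queries of tolerance $1/T$. It has $R$ rounds if it asks them in $R$ batches, and it is *non-adaptive* if $R=1$. It must succeed for every valid oracle. The oracle sees the queries but not the algorithm's coins.

**Theorem 4 ([KLNRS11]).** *For every $\delta>0$, the following simulations preserve the number of rounds and increase the error by at most $\delta$.*

1. *An SQ algorithm of complexity $T$ can be simulated by an $\epsilon$-LDP algorithm with $\mathrm{poly}(T/\delta)/\epsilon^2$ samples.*
2. *An $\epsilon$-LDP algorithm with $n$ samples can be simulated by an SQ algorithm of complexity $\mathrm{poly}(n/\delta)$.*

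The second simulation is usually stated with an expected number of queries. Markov's inequality gives the form above.

We often query the restriction of $P$ to one label, or a marginal of it. Accordingly, a *measure* is nonnegative and has total mass at most $1$.

### 2.2 Boolean Fourier Analysis

We identify a bit $b$ with the sign $(-1)^b$ and write $\chi_I$ for the parity of the coordinates in $I$. For a function, $\hat q(I)=\mathbb E[q\chi_I]$ under the uniform distribution. For a distribution, $\hat\mu(I)=\mu(\chi_I)$. We use four facts.

**(F1)** If $F$ has degree at most $k$, then $\|F\|_s\le(s-1)^{k/2}\|F\|_2$ for $s\ge2$, and $\|F\|_2\le e^k\|F\|_1$ [O'D14, Theorems 9.21 and 9.22].

**(F2)** For every halfspace $Z\subseteq\{-1,1\}^r$ there is a polynomial $\psi\ge\mathbf 1_Z$ with $\mathbb E\psi\le\mathbb E\mathbf 1_Z+\xi$ and degree at most $k(\xi)=O(\xi^{-2}\log^2(1/\xi))$ [DGJSV10, Theorem 1.2 and Lemma 3.4].

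**(F3)** All point masses of a measure on $\{0,1\}^n$ can be estimated to within $\zeta$, non-adaptively, with complexity $\mathrm{poly}(n/\zeta)$. Indeed, by Hoeffding's inequality there are $O(n/\zeta^2)$ sets $I$ over which the average of $\chi_I(x)\chi_I(x')$ is within $\zeta/2$ of $\mathbf 1[x=x']$ for all $x,x'$. It suffices to query these parities.

**(F4)** For a distribution $\nu$ on $\{0,\dots,M\}$, let $\mathrm{Sym}(\nu)$ draw a weight from $\nu$ and then a uniform string of that weight in $\{0,1\}^M$. The mean of $\chi_I$ at a given weight is a polynomial of degree at most $|I|$ in the weight. Hence the first $t$ moments of $\nu$ determine the Fourier coefficients of $\mathrm{Sym}(\nu)$ up to degree $t$.

## 3 Proof of Theorem 1

By Theorem 4, it suffices to prove the following.

**Theorem 5.** *Fix $\alpha\in(0,1/2)$. There are classes $C_d$, with dimension and margin as in Theorem 1, such that for every $\xi>0$:*

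1. *A non-adaptive SQ algorithm of complexity $d^{O(k(\xi))}$ has error at most $\alpha+\xi$.*
2. *Every non-adaptive SQ algorithm of complexity $2^{d/4}$ has error at least $\alpha-o(1)$.*
3. *A two-round SQ algorithm of complexity $\mathrm{poly}(d/\xi)$ has error at most $\xi$.*

### 3.1 Outline

Let $\beta=\alpha/(1-\alpha)$. A concept has a *key* and a *target* $w$. The key determines a set of valid points and assigns a value to each of them. The concept is positive on the valid points whose value is not $w$. We arrange three properties.

- **The key can be recovered.** Each positive example carries shares of the key. One round recovers it, unless the positives are concentrated on two points. No single example reveals it, so the queries of that round cannot use it.
- **Values can be read among positives but hidden among negatives.** On valid points, a low-degree polynomial approximates the indicator of any given value. So a candidate for $w$ can be tested against the positives after the answers arrive. Negatives may include a few invalid points, which erase all low-degree information about the value.
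- **Hiding fails above mass $\beta$.** Valid points of value $v$ must lie in a public set $S_v$ of density $\beta$. If $S_w$ holds noticeably more than a $\beta$ fraction of the negatives, then $w$ belongs to a short list that one round can find.

If the positives have mass $p$, the learner obtains error about $\min\{p,\beta(1-p)\}\le\alpha$. The hard distribution makes both terms equal to $\alpha$.

### 3.2 Proof of Theorem 5

We state four lemmas, which are proved in Sections 3.3–3.5. The first two hide a bit from non-adaptive queries.

**Lemma 1.** *Let $n_1<\dots<n_t$ be positive integers and $\delta\in(0,1)$. For every sufficiently large integer $\Delta$ there are distributions $\nu_0,\nu_1$ with the same first $t$ moments, such that $\nu_b$ is supported on $\{b,1+\Delta n_1,\dots,1+\Delta n_t\}$ and $\nu_b(b)\ge1-\delta$. If $n_j=j^2$, then any $\Delta\ge8/\delta$ suffices.*

A *pattern* is a pair $a=(j,b)\in[K]^n\times\{0,1\}^n$. It defines a map $\pi_a:\{0,1\}^{n\times K}\to\{0,1\}^n$ by $\pi_a(y)_i=y_{i,j_i}\oplus b_i$. For a distribution $\mu$ on $\{0,1\}^n$, let $\mu^a$ draw $z\sim\mu$ and output a uniform element of $\pi_a^{-1}(z)$.

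**Lemma 2.** *Suppose $\mu$ and $\mu'$ have the same Fourier coefficients up to degree $t$. For every $q:\{0,1\}^{n\times K}\to[-1,1]$ and a uniform pattern $a$,*
$$\mathbb E_a\big(\mu^a(q)-\mu'^a(q)\big)^2\le4K^{-t}.$$

The next lemma provides the public sets.

**Lemma 3.** *Fix $\beta\in(0,1)$, define $\theta$ by $\Pr[N(0,1)\ge\theta]=\beta$, and let $r=d^6$. Let $U,W$ be vector spaces over $\mathbb F_2$ with dimensions in $[d,2d]$. There are a linear map $G:W\to\mathbb F_2^r$ and a map $H:U\to\{-1,1\}^r$ such that, writing $g_v$ for the sign vector of $G(v)$ and*
$$S_v=\{u\in U:\langle g_v,H(u)\rangle\ge\theta\sqrt r\},$$
*the following hold.*

1. *$|\langle g_v,g_{v'}\rangle|\le r/d^2$ for all $v\ne v'$.*
2. *All the sets $S_v$ have density $\beta\pm o(1)$. Moreover, $\beta(u):=\Pr_v[u\in S_v]$ satisfies $\mathbb E_u|\beta(u)-\beta|=o(1)$.*
3. *For every constant $\xi>0$ there is a non-adaptive algorithm of complexity $L=d^{O(k(\xi))}$ that queries any measure $\mu$ on $U$ and outputs sets $B\subseteq U$ and $\Lambda\subseteq W$, of size at most $L$, with*
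$$\mu(S_v\setminus B)\le\beta\mu(U)+\xi\qquad\text{for all }v\notin\Lambda .$$

The last lemma attaches the key to the examples.

**Lemma 4.** *Let $N\ge2$. There is a randomized procedure that turns a secret $\kappa\in\{0,1\}^l$ into a map $\sigma:\{0,1\}^N\to\{0,1\}^{O(N^2l)}$, such that:*

1. *Each output bit of $\sigma$ depends on at most two input bits.*
2. *For all $x,x'$, the law of $(\sigma(x),\sigma(x'))$ does not depend on $\kappa$.*
3. *A non-adaptive algorithm of complexity $\mathrm{poly}(Nl/\xi)$, querying any measure $\mu$ supported on the graph of an unknown $\sigma$, outputs a subset $V$ of that graph with $\mu(V^c)\le\xi$. If $|V|>2$, it also outputs $\kappa$.*

**The concept class.** Apply Lemma 3 with $U=\mathbb F_2^d\times\mathbb F_2^d$ and $W=\mathbb F_2^d$, and set $m=2dr$. Take $\nu_0,\nu_1$ from Lemma 1 with $t=d$, $n_j=j^2$, $\delta=1/(dm)$ and $\Delta=8dm$. Let $M=1+\Delta d^2$.

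A key $\kappa=(A,a)$ consists of a matrix $A\in\mathbb F_2^{d\times d}$ and a pattern $a$ with $n=mM$ and $K=2$. It defines the following.

- The *value* of $u=(u',u'')\in U$ is $\phi(u)=Au'+u''$.
- Let $\Phi$ be the $r\times2d$ matrix of $G\circ\phi$. The *message* $z(u)\in\{0,1\}^{r\times2d}$ has entries $z_{ij}(u)=\sum_{l\le j}\Phi_{il}u_l\bmod2$. Its last column is $G(\phi(u))$.
- For $y\in\{0,1\}^{2mM}$, split $\pi_a(y)$ into $m$ blocks of length $M$. The *counts* $c(y)\in\{0,\dots,M\}^{r\times2d}$ are the weights of these blocks.

Put $\tilde g(y)_i=1-2c_{i,2d}(y)$. If $c(y)=z(u)$, then $\tilde g(y)=g_{\phi(u)}$.

Let $\sigma$ be any map that Lemma 4 can produce from $\kappa$, with inputs $(u,y)$, and let $w\in W$. The concept $f_{\kappa,\sigma,w}$ is defined on all strings $x=(u,y,s)$. It equals $1$ exactly when
$$\text{(a) } s=\sigma(u,y),\qquad\text{(b) } c(y)=z(u),\qquad\text{(c) } u\in S_{\phi(u)},\qquad\text{(d) } \phi(u)\ne w .$$
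The class $C_d$ consists of all these concepts.

**The margin.** With $c_{i,0}=0$ and $\mathrm{dist}$ the Hamming distance, let
$$\Pi(x)=\mathrm{dist}(s,\sigma(u,y))+\sum_{i,j}\big(c_{ij}-c_{i,j-1}-\Phi_{ij}u_j+2\Phi_{ij}u_jc_{i,j-1}\big)^2 .$$
This is a nonnegative integer. By induction on $j$, it vanishes exactly when (a) and (b) hold. Define
$$F(x)=\Big(\langle\tilde g(y),H(u)\rangle-\lceil\theta\sqrt r\rceil+\tfrac12\Big)-3r\Big(\frac{\langle\tilde g(y),g_w\rangle}{r}\Big)^4-3rM\,\Pi(x).$$
There are three cases.

- If $\Pi\ge1$, the first term is at most $2rM$, so $F\le-rM$.
- If $\Pi=0$ and (d) fails, then $F\le2r-3r=-r$.
- If $\Pi=0$ and (d) holds, the second term has absolute value at most $3rd^{-8}\le1/4$. The first term is at least $1/2$ if (c) holds and at most $-1/2$ otherwise.

So $f(x)F(x)\ge1/4$ for every $x$.

The function $F$ is a polynomial of degree at most $4$ in the bits of $x$ and $H(u)$, with coefficients of size $\mathrm{poly}(d)$. Map $x$ to the vector of all parities of at most four of these bits. This map is injective and does not depend on the concept. On its image $X_d$, every concept has margin $1/\mathrm{poly}(d)$. We continue to name points by $x$.

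**Proof of part 1.** Let $\mu^+$ be the measure of the positive examples and $p$ its mass. Let $\mu^-$ be the $u$-marginal of the measure of the negative examples. All queries below are fixed in advance, and only the processing of the answers is sequential.

First apply Lemma 4(3) to $\mu^+$. If $|V|\le2$, use (F3) with $\zeta=\xi$, and predict $1$ exactly on the points of $V$ whose estimated positive mass exceeds $\xi$. These points are positive, and the error is at most $5\xi$. Otherwise we know $\kappa$, and hence the set $V'$ of points in $V$ that satisfy (b) and (c).

Next apply Lemma 3(3) to $\mu^-$, and let $\Lambda'=\Lambda\cup\phi(B)$. Set $\eta=\xi/(2L)$ and choose $k'=O(k(\xi))$ with $d^{-4k'}\le\eta$. For $v\in\Lambda'$ consider
$$\mathrm{eq}_v(y)=\big(\langle\tilde g(y),g_v\rangle/r\big)^{2k'} .$$
On a positive example it equals $1$ if $\phi(u)=v$, and it lies in $[0,\eta]$ otherwise. It is a polynomial of degree at most $2k'$ in $y$, and the absolute values of its coefficients sum to at most $(1+4M)^{2k'}$. So querying $\mu^+$ on all monomials of degree at most $2k'$ gives every $\mu^+(\mathrm{eq}_v)$ to within $\eta$, with complexity $d^{O(k(\xi))}$.

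Let $\Lambda''$ consist of the $v\in\Lambda'$ whose estimate is at most $2\eta$. Each such $v$ is the value of positive examples of total mass at most $3\eta$. If $w\in\Lambda'$, then $w\in\Lambda''$, because no positive example has value $w$.

Let $h(x)=1$ exactly when $x\in V'$ and $\phi(u)\notin\Lambda''$. Its false negatives have mass at most $\xi+2L\cdot3\eta=4\xi$. A false positive satisfies (a)–(c), so it has $\phi(u)=w$ and $u\in S_w$. If $w\in\Lambda'$, there are no false positives. If $w\notin\Lambda'$, they all have $u\in S_w\setminus B$, so their mass is at most $\beta(1-p)+\xi$.

Finally, estimate $p$ to within $\xi$. Output the constant $-1$ if the estimate is at most $\alpha$, and $h$ otherwise. Since $\beta(1-\alpha)=\alpha$, the error is at most $\alpha+6\xi$. Rescaling $\xi$ proves part 1. ∎

**Proof of part 2.** For a message $z$, let $Q_z$ be the product over blocks of $\mathrm{Sym}(\nu_{z_{ij}})$. Let $Q^*_z$ be uniform on the strings whose block weights are exactly $z$. By (F4), all the $Q_z$ have the same Fourier coefficients up to degree $d$. Also, pointwise,
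$$Q_z\ge(1-\delta)^mQ_z^*\ge(1-1/d)\,Q^*_z. \tag{1}$$
For $Z\subseteq U$, let $Q[Z]$ be the law of $(u,y,\sigma(u,y))$ when $u$ is uniform in $Z$ and $y\sim(Q_{z(u)})^a$. Define $Q^*[Z]$ in the same way from $Q^*_{z(u)}$.

Draw $A,a,w$ uniformly and independently, and draw $\sigma$ by Lemma 4. The following lemma is proved in Section 3.6.

**Lemma 5.** *For every fixed function $q$ of $x$ with values in $[-1,1]$,*
$$\mathbb E\big(Q[\phi^{-1}(w)](q)-Q[U](q)\big)^2\le25\cdot2^{-d}.$$

Let $\Gamma=\{u:u\in S_{\phi(u)}\}$. If $u_1'$ and $u_2'$ are distinct and nonzero, then $\phi(u_1)$ and $\phi(u_2)$ are independent and uniform. So the density of $\Gamma$ has mean $\beta\pm o(1)$ and variance $O(2^{-d})$. We condition $A$ on this density being $\beta\pm o(1)$, an event of probability $1-o(1)$.

Consider the labeled distributions
$$P_w=\alpha\,\big(Q^*[\Gamma\setminus\phi^{-1}(w)],\,1\big)+(1-\alpha)\,\big(Q[\phi^{-1}(w)],\,-1\big),$$
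$$\bar P=\alpha\,\big(Q^*[\Gamma],\,1\big)+(1-\alpha)\,\big(Q[U],\,-1\big).$$
The labels of $P_w$ agree with $f_{\kappa,\sigma,w}$, and $\bar P$ does not depend on $w$. Their positive parts are $O(2^{-d})$ apart in total variation, since $\phi^{-1}(w)$ has density $2^{-d}$.

On input $P_w$, let the oracle answer $\bar P(q)$ whenever this is valid, and $P_w(q)$ otherwise. Fix the coins of an algorithm of complexity $T=2^{d/4}$, which fixes its queries. By Lemma 5, Markov's inequality and a union bound, all answers are those of $\bar P$, except with probability $O(T^32^{-d})=o(1)$.

Let $h$ be the output on the answers of $\bar P$. It does not depend on $w$. Since $\mathbb E_wQ[\phi^{-1}(w)]=Q[U]$, the average error of $h$ on $P_w$ is within $o(1)$ of its error on $\bar P$. By (1),
$$Q[U]\ge(\beta-o(1))\,Q^*[\Gamma].$$
If $h$ predicts $1$ with probability $\rho$ under $Q^*[\Gamma]$, its error on $\bar P$ is therefore at least
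$$\alpha(1-\rho)+(1-\alpha)(\beta-o(1))\rho\ge\alpha-o(1).$$
Averaging over the coins proves part 2. ∎

**Proof of part 3.** Run the first step of part 1. It either gives error at most $5\xi$ or finds $\kappa$ and $V'$. All negative examples in $V'$ have value $w$.

In the second round, estimate to within $\xi$ their total mass and, for each $i$, the mass of those with $\phi(u)_i=1$. If the first estimate exceeds $4\xi$, comparing the others with $2\xi$ reveals $w$, and we predict $1$ exactly on the points of $V'$ that satisfy (d). Otherwise we predict $1$ exactly on $V'$. The error is at most $6\xi$, and we rescale $\xi$. ∎

### 3.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $n_0=0$ and $s=1/\Delta$. By Lagrange interpolation, every polynomial $F$ of degree at most $t$ satisfies
$$F(0)=\sum_{j=0}^t\lambda_jF(1+\Delta n_j),\qquad\lambda_j=\prod_{i\ne j}\frac{s+n_i}{n_i-n_j}. \tag{2}$$
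Clearly $\lambda_0\ge1$. Every other $\lambda_j$ contains the factor $s$, so $\sum_{j\ge1}|\lambda_j|\le\delta$ for large $\Delta$.

For $n_j=j^2$ and $j\ge1$ we have $\prod_{i\ne j}|i^2-j^2|=(t-j)!(t+j)!/2$, and hence
$$|\lambda_j|\le\frac{2se^{2s}}{j^2}\cdot\frac{(t!)^2}{(t-j)!(t+j)!}\le\frac{2se^{2s}}{j^2}.$$
These sum to at most $8s\le\delta$ when $\Delta\ge8/\delta$.

Move the terms of (2) with negative coefficients to the left. Taking $F=1$ shows that both sides have the same total weight, which is at most $1+\delta$. Dividing by it gives $\nu_0$ on the left and $\nu_1$ on the right. ∎

*Proof of Lemma 2.* For $I\subseteq[n]$ let $I_j=\{(i,j_i):i\in I\}$. The density of $\mu^a$ with respect to the uniform distribution is $\sum_I\hat\mu(I)\chi_I(b)\chi_{I_j}$. Therefore
$$\mu^a(q)-\mu'^a(q)=\sum_{|I|>t}\big(\hat\mu(I)-\hat\mu'(I)\big)\,\chi_I(b)\,\hat q(I_j).$$
Its mean square over $b$ is at most $4\sum_{|I|>t}\hat q(I_j)^2$. A fixed subset of $[n]\times[K]$ can equal $I_j$ for at most one $I$, and does so with probability at most $K^{-|I|}$ over $j$. Parseval's identity finishes the proof. ∎

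### 3.4 Proof of Lemma 3

#### Step 1: the code and the densities

Let $G$ be a uniformly random linear map. For $v\ne0$, Hoeffding's inequality gives $|\sum_i(g_v)_i|\le r/d^2$, except with probability $2e^{-d^2/2}$. A union bound and linearity give item 1. Fix such a $G$, and draw the vectors $H(u)$ uniformly and independently.

For $v\ne v'$, the inner products of $H(u)$ with $g_v$ and $g_{v'}$ have the form $Y+Y'$ and $Y-Y'$. Here $Y,Y'$ are independent sums of $(1/2\pm o(1))r$ random signs. By the central limit theorem, uniformly in $v\ne v'$,
$$\Pr[u\in S_v]\to\beta,\qquad\Pr[u\in S_v\cap S_{v'}]\to\beta^2 .$$
Hence $\mathbb E_H(\beta(u)-\beta)^2=o(1)$, and Markov's inequality gives the second claim of item 2 with probability $1-o(1)$. The first claim holds with probability $1-o(1)$ by Hoeffding's inequality over $u$ and a union bound over $v$.

#### Step 2: measures without heavy points

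We claim that, with probability $1-o(1)$, for every $j\in[r]$ and every measure $\mu'$ on $U$ whose point masses are at most $r^{-2j}$,
$$\Big(\sum_{|I|=j}\mu'(\chi_I\circ H)^2\Big)^{1/2}\le6(4d)^{j/2}. \tag{3}$$

Take a $1/2$-net, of size at most $5^{r^j}$, in the unit sphere of $\mathrm{span}\{\chi_I:|I|=j\}$. For $F$ in the net, (F1) with $s=4d$ gives
$$\Pr\big[|F(H(u))|>2(4d)^{j/2}\big]\le2^{-4d}.$$
Since $|U|\le2^{2d}$, the probability that $r^j$ or more points exceed this bound is at most $2^{-2dr^j}$. The union bound over all nets costs $\sum_{j\ge1}(5\cdot4^{-d})^{r^j}=o(1)$.

Outside this event, since $|F|\le r^{j/2}$ everywhere,
$$\mu'(F\circ H)\le2(4d)^{j/2}+r^j\,r^{-2j}\,r^{j/2}\le3(4d)^{j/2}$$
for all $F$ in the net. The left side of (3) is at most twice the maximum over the net, which proves the claim. Fix an $H$ that satisfies item 2 and (3). Note that it does not depend on $\xi$.

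#### Step 3: the algorithm

Constants in the rest of the proof may depend on $\xi$. Let $k=k(\xi)$ and apply (F2) to the halfspace $\sum_ix_i\ge\theta\sqrt r$. After averaging over permutations of the coordinates,
$$\psi=\sum_{j=0}^k\psi_j\sum_{|I|=j}\chi_I,\qquad\psi_0\le\beta+2\xi .$$
As $\psi\ge0$, (F1) gives $\|\psi\|_2=O(1)$, so $|\psi_j|=O(r^{-j/2})$. Define
$$F_v(u)=\sum_{j=1}^k\psi_j\sum_{|I|=j}\chi_I(g_v)\,\chi_I(H(u)).$$
Then $\mathbf 1_{S_v}\le\psi_0+F_v$. The absolute values of the coefficients of $F_v$ sum to $O(r^{k/2})$.

The algorithm estimates, to within $r^{-3k}$, all $\mu(\chi_I\circ H)$ with $|I|\le k$ and, by (F3), all point masses. Let $B$ consist of the points whose estimate is at least $r^{-2k}/2$. Then $|B|\le4r^{2k}$, and the restriction $\mu'$ of $\mu$ to $U\setminus B$ has point masses at most $r^{-2k}$. The answers determine
$$\mu'(F_v)=\mu(F_v)-\sum_{u\in B}\mu(u)F_v(u)$$
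to within $O(r^{k/2}r^{2k}r^{-3k})\le\xi$, for all $v$. Let $\Lambda$ consist of the $v$ whose estimate is at least $2\xi$. For $v\notin\Lambda$,
$$\mu(S_v\setminus B)\le\psi_0\,\mu(U)+3\xi\le\beta\mu(U)+5\xi .$$

#### Step 4: the size of the list

Suppose that $\Lambda$ is nonempty. For independent uniform $v,v'\in\Lambda$, item 1 gives
$$\sum_{|I|=j}\big(\mathbb E_v\chi_I(g_v)\big)^2\le\big\|\mathbb E_v\,g_v^{\otimes j}\big\|_2^2=\mathbb E_{v,v'}\langle g_v,g_{v'}\rangle^j\le r^j\big(|\Lambda|^{-1}+d^{-2j}\big).$$
Every $v\in\Lambda$ has $\mu'(F_v)\ge\xi$. By Cauchy–Schwarz and (3),
$$\xi\le\mathbb E_v\,\mu'(F_v)\le O(1)\sum_{j=1}^k\big(|\Lambda|^{-1/2}+d^{-j}\big)d^{j/2}=O\big(d^{k/2}|\Lambda|^{-1/2}+d^{-1/2}\big).$$
Hence $|\Lambda|=O(d^k)$. Replacing $\xi$ by $\xi/5$ proves item 3. ∎

### 3.5 Proof of Lemma 4

Independently for each pair $i<j$ in $[N]$, split $\kappa$ into four shares indexed by $\{0,1\}^2$. To do so, for each bit of $\kappa$ choose a uniform polynomial of degree at most $2$ over $\mathbb F_8$ with that constant term, and evaluate it at four fixed nonzero points. Any three shares determine $\kappa$, and any two are independent and uniform.

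Let $\sigma(x)$ list, for each pair $i<j$, the share indexed by $(x_i,x_j)$. Item 1 is immediate. Two inputs see at most two shares of each sharing, which gives item 2.

For item 3 use tolerance $\tau=\xi/(10N^2)$. For each pair $i<j$ and each $b\in\{0,1\}^2$, query the event $(x_i,x_j)=b$. For each bit of the field that holds the share of this pair, also query the event that $(x_i,x_j)=b$ and this bit is $1$.

Call $(i,j,b)$ *frequent* if the first answer exceeds $4\tau$. Its true mass then exceeds $3\tau$, so comparing the other answers with $2\tau$ reveals its share. Let $V$ consist of the points $(x,\sigma(x))$ all of whose triples $(i,j,x_i,x_j)$ are frequent. The algorithm knows this set. There are at most $2N^2$ triples, and each infrequent one has mass at most $5\tau$, so $\mu(V^c)\le\xi$.

Suppose that $V$ contains three points, with distinct inputs $x,x',x''$. Choose a coordinate where $x$ and $x'$ differ. There $x''$ agrees with one of them, and it differs from that one in a second coordinate. This pair of coordinates has three frequent values, whose shares determine $\kappa$. ∎

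### 3.6 Proof of Lemma 5

The difference in the lemma has the form $\sum_{u,y}\omega(u,y)\,q(u,y,\sigma(u,y))$, where the coefficients $\omega$ depend only on $(A,a,w)$. Its mean square over $\sigma$ involves only the joint laws of two values of $\sigma$. By Lemma 4(2), we may therefore generate $\sigma$ from the all-zero secret, independently of $(A,a,w)$. After conditioning on this $\sigma$, the query is a fixed function $q(u,y)$.

Let $q_a(u)=(Q_{\mathbf 0})^a(q(u,\cdot))$, where $\mathbf 0$ is the all-zero message. For fixed $A,w,u$, Lemma 2 shows that
$$(Q_{z(u)})^a(q(u,\cdot))-q_a(u)$$
has $L_2$ norm at most $2\cdot2^{-d/2}$ over $a$. By the triangle inequality, replacing both terms in the lemma by the corresponding averages of $q_a$ changes their difference by at most $4\cdot2^{-d/2}$ in $L_2$. What remains is
$$\mathbb E_{u'}\,q_a(u',Au'+w)-\mathbb E_u\,q_a(u).$$
Fix $a$. The $2^d$ vectors $Au'+w$ are uniform and pairwise independent, so this expression has mean zero and variance at most $2^{-d}$. The total $L_2$ norm is at most $5\cdot2^{-d/2}$. ∎

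## 4 Classes closed under negation and projections

In this section we prove Theorem 2. By Theorem 4 it suffices to consider statistical queries. Both lower bounds follow from a one-sided version of the two-block construction of [DF20].

**Lemma 6.** *Let $g:\{0,1\}^M\to\{-1,1\}$. Let $\mu$ and $\mu^*$ be distributions supported on $g^{-1}(-1)$ and $g^{-1}(1)$, respectively. Suppose that a distribution $\mu'\ge(1-\delta)\mu^*$ has the same Fourier coefficients as $\mu$ up to degree $t$.*

*For each pattern $a$ with $n=2M$, write $\pi_a(y)=(z^1,z^2)$, and suppose that $C$ contains $y\mapsto g(z^1)$ and $y\mapsto-g(z^2)$. Then every non-adaptive SQ algorithm of complexity $T$ for $C$ has error at least $(1-\delta)/4-T^3K^{-t}$.*

*Proof.* Define
$$P_0=\tfrac12(\mu^*\times\mu',\,1)+\tfrac12(\mu\times\mu^*,\,-1),\qquad P_1=\tfrac12(\mu^*\times\mu,\,1)+\tfrac12(\mu'\times\mu^*,\,-1).$$
The first is labeled by $g(z^1)$ and the second by $-g(z^2)$. Let $P_0^a,P_1^a$ be their lifts by $a$. For each label, the two conditional distributions have the same Fourier coefficients up to degree $t$. By Lemma 2, every query satisfies $\mathbb E_a(P_0^a(q)-P_1^a(q))^2\le4K^{-t}$.

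Let the oracle answer $P_0^a(q)$ whenever this is valid, and exactly otherwise. Fix the algorithm's coins. Except with probability $4T^3K^{-t}$ over $a$, it outputs the same hypothesis on both inputs. The measure $\frac{1-\delta}2(\mu^*\times\mu^*)^a$ is part of the positives of $P_0^a$ and part of the negatives of $P_1^a$. So the two errors of this hypothesis sum to at least $(1-\delta)/2$. Averaging over the two inputs, $a$ and the coins proves the lemma. ∎

*Proof of Theorem 2(1).* For the lower bound, take $K=2$ and $M=\lfloor d/4\rfloor$, and let $g(z)=1$ exactly when $z=\mathbf 0$. The concepts in Lemma 6 are then conjunctions and disjunctions. Lemma 1, with $n_j=j^2$, $\delta=\xi$ and $t=\Theta(\sqrt{\xi d})$, gives $\nu_0,\nu_1$ on $\{0,\dots,M\}$. Take $\mu=\mathrm{Sym}(\nu_1)$, $\mu'=\mathrm{Sym}(\nu_0)$, and $\mu^*$ the point mass at $\mathbf 0$. Error $1/4-\xi/2$ then forces $T^3\ge\xi2^t/4$.

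For the upper bound, use tolerance $\tau=\xi/(8d)$. Let $h_\wedge$ be the conjunction of all literals for which the estimated mass of falsifying positive examples is at most $\tau$. Its false negatives have mass at most $\xi/2$, whatever the target. If the target is a conjunction, it has no false positives. Define $h_\vee$ dually from the negative examples, and let $p$ be the positive mass.

If the target is a conjunction, the errors of $h_\wedge$ and $h_\vee$ are at most $\xi/2$ and $p+\xi/2$. If it is a disjunction, they are at most $1-p+\xi/2$ and $\xi/2$. Output $h_\wedge$ with probability equal to the estimate of $p$, clipped to $[0,1]$, and $h_\vee$ otherwise. The expected error is at most $p(1-p)+\xi\le1/4+\xi$. ∎

*Proof of Theorem 2(2).* A function of $k$ variables is a conjunction of clauses of width at most $k$. The algorithm for $h_\wedge$, run on all such clauses, learns it.

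Suppose instead that the number of relevant variables is unbounded. A function that depends on $n$ variables has a point with $\Omega(\log n)$ sensitive coordinates [Sim83]. Shift this point to $\mathbf 0$ and fix the other coordinates. We obtain functions in the family, on arbitrarily many variables, whose value at $\mathbf 0$ differs from their value at every point of weight $1$.

Now apply Ramsey's theorem to the sets of each size up to $M$, and set the discarded variables to $0$. For every $M$, this gives a symmetric $g\in C_M$ that takes different values at weights $0$ and $1$.

Fix $t$. Choose $\Delta$ so that Lemma 1 holds with $\delta=\xi$ for every $t$-element subset of $[2t]$, and let $M=1+2t\Delta$. The function $g$ is constant on some $t$ of the weights $1+\Delta j$, $j\in[2t]$. Negating $g$ if necessary, assume that this constant is $-1$. Take $\nu_0,\nu_1$ for these weights, and let $b\in\{0,1\}$ be the weight at which $g=-1$.

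Apply Lemma 6 with $\mu=\mathrm{Sym}(\nu_b)$, $\mu'=\mathrm{Sym}(\nu_{1-b})$, $\mu^*$ uniform on weight $1-b$, and $K=\lfloor d/(2M)\rfloor$. The required concepts lie in $C_d$ by closure. Error $1/4-\xi/2$ forces $T^3=\Omega(d^t)$, and $t$ was arbitrary. ∎

## 5 The number of rounds needed for boosting

We first recall the upper bound, which is AdaBoost with a fixed step [FS97]. Suppose that a non-adaptive SQ algorithm has error $\alpha$, and let $e^{2\lambda}=(1-\alpha)/\alpha$. In round $i$, run it on the distribution that reweights $(x,\ell)$ by $\exp(-\lambda\ell\sum_{j<i}h_j(x))$.

For constant $R$ these weights lie between two positive constants, so each query is answered by a ratio of two queries to $P$. Each round multiplies the expected total weight by at most
$$(1-\alpha)e^{-\lambda}+\alpha e^\lambda=2\sqrt{\alpha(1-\alpha)}.$$
The total weight bounds the error of the majority vote, which is therefore at most $(4\alpha(1-\alpha))^{R/2}$.

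For Theorem 3, let $\beta=\alpha/(1-\alpha)$ and apply Lemma 3 with $U=\mathbb F_{2^d}$ and $W=\mathbb F_2^{2d}$.

**Lemma 7.** *There are maps $\mathrm{pad}_v:U\to U$, for $v\in W$, such that:*

1. *For $v\ne v'$, fewer than $d$ points $u$ satisfy $\mathrm{pad}_v(u)+\mathrm{pad}_{v'}(u)\in\{0,1\}$.*
2. *For every $q:U\times U\times\{0,1\}\to[-1,1]$ we have $\mathbb E_vY_v^2\le8\cdot2^{-d}$, where*
$$Y_v=\mathbb E_u\,q\big(u,\mathrm{pad}_v(u),\mathbf 1_{S_v}(u)\big)-\mathbb E_{u,e}\,q\big(u,e,\mathbf 1_{S_v}(u)\big)$$
*and $u,e$ are uniform in $U$.*

*Proof.* Choose all values uniformly and independently. Item 1 fails with probability at most $2^{4d}\cdot2^d/d!=o(1)$.

For item 2, by convexity it suffices to consider the $4^{|W|}$ functions $q$ with values $\pm1$. For fixed $q$ the variables $Y_v$ are independent. By Hoeffding's lemma each is centered and subgaussian with variance proxy $2^{-d}$, so $\mathbb E\exp(2^dY_v^2/4)\le\sqrt2$. Markov's inequality bounds the failure probability for this $q$ by $(\sqrt2e^{-2})^{|W|}$. As $4\sqrt2e^{-2}<1$, the union bound is $o(1)$. ∎

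*Proof of Theorem 3.* A concept is indexed by $w=(w_1,\dots,w_{R+1})\in W^{R+1}$. For each $u\in S_{w_1}$ and $\ell\in\{-1,1\}$, it assigns the label $\ell$ to the point
$$(u,e_1,\dots,e_{R+1}),\qquad e_i=\mathrm{pad}_{w_i}(u)+b_i .$$
If $\ell=1$, all the bits $b_i$ equal $1$. If $\ell=-1$, then $b_i=\mathbf 1_{S_{w_{i+1}}}(u)$ for $i\le R$, and $b_{R+1}=0$. The concept is undefined elsewhere. As before, we argue for statistical queries.

**One round.** Let $p$ be the positive mass, and apply Lemma 3(3) to the $u$-marginal of the negatives. Given a point, the hypothesis $h$ finds the largest $i$ for which some $v\in\Lambda$ has $e_i+\mathrm{pad}_v(u)\in\{0,1\}$. It takes the first such $v$ and predicts $1$ exactly when this bit is $1$. If there is no such $i$, it predicts $1$.

Let $B'$ consist of $B$ and all $u$ with $\mathrm{pad}_v(u)+\mathrm{pad}_{w_i}(u)\in\{0,1\}$ for some $i$ and some $v\in\Lambda\setminus\{w_i\}$. Then $|B'|\le L':=L+(R+1)dL$. Let $j$ be the largest index with $w_j\in\Lambda$. If there is none, put $j=0$ and $b_0=1$.

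On examples with $u\notin B'$, the hypothesis follows $b_j$. It errs there only on negatives, and only if $j\le R$ and $u\in S_{w_{j+1}}$. Since $w_{j+1}\notin\Lambda$, these errors have mass at most $\beta(1-p)+\xi$.

At most $2L'$ points of the support have $u\in B'$. By (F3), estimate the mass of every labeled point to within $\xi/(4L')$. Whenever an estimate exceeds $\xi/(4L')$, overwrite $h$ with that label, which is correct. The remaining errors with $u\in B'$ have mass at most $\xi$. Choosing between $h$ and the constant $-1$, as in Section 3.2, gives error $\alpha+O(\xi)$.

**$R$ rounds.** Draw $w$ uniformly. Let $P$ draw $u$ uniformly from $S_{w_1}$ and, independently, $\ell=1$ with probability $\alpha$. For $1\le i\le R+2$, obtain $P^{(i)}$ from $P$ by replacing $e_i,\dots,e_{R+1}$ with independent uniform elements. Thus $P^{(R+2)}=P$, and for $i\le R+1$ the distribution $P^{(i)}$ depends only on $w_1,\dots,w_i$.

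We claim that if a query $q$ depends on $w$ only through $w_1,\dots,w_{j-1}$, then
$$\mathbb E_w\big(P^{(j+1)}(q)-P^{(j)}(q)\big)^2=O(2^{-d}). \tag{4}$$
Fix all coordinates of $w$ except $w_j$. Apart from the normalization by $|S_{w_1}|$, the coordinate $w_j$ enters $P^{(j+1)}$ only through $\mathrm{pad}_{w_j}(u)$ and $\mathbf 1_{S_{w_j}}(u)$. So
$$P^{(j+1)}(q)=\frac{|U|}{|S_{w_1}|}\;\mathbb E_u\,q'\big(u,\mathrm{pad}_{w_j}(u),\mathbf 1_{S_{w_j}}(u)\big)$$
for a function $q'$ with values in $[-1,1]$ that does not depend on $w_j$. Replacing the pad by a uniform element gives $P^{(j)}(q)$. The prefactor is at most $2/\beta$, so Lemma 7 proves (4).

Let the oracle answer a query of round $i$ by $P^{(i)}(q)$ whenever this is valid, and by $P(q)$ otherwise. Fix the coins of an algorithm of complexity $T=2^{d/4}$. Consider the ideal run, in which every answer in round $i$ is $P^{(i)}(q)$. By induction, its queries in round $i$ depend only on $w_1,\dots,w_{i-1}$. Applying (4) for all $j\ge i$ shows that all its answers are valid, except with probability $O(T^32^{-d})=o(1)$. Outside this event the real and ideal runs coincide.

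The ideal hypothesis depends only on $w_1,\dots,w_R$. By (4) with $j=R+1$, applied to its loss, we may measure its error under $P^{(R+1)}$ at a cost of $o(1)$.

Fix $u\in S_{w_1}\cap\dots\cap S_{w_R}$. With probability $\beta(u)$ over $w_{R+1}$, the negative example at $u$ has the same distribution under $P^{(R+1)}$ as the positive one. So the average error at $u$ is at least $\min\{\alpha,(1-\alpha)\beta(u)\}$. Averaging over $w_1,\dots,w_R$ and using Lemma 3(2), the expected error is at least
$$\frac{\mathbb E_u\big[\beta(u)^R\min\{\alpha,(1-\alpha)\beta(u)\}\big]}{\beta+o(1)}-o(1)=\alpha\beta^{R-1}-o(1).\qquad∎$$

## 6 Implications for learning with communication constraints

In a non-interactive $b$-bit protocol, each of $n$ users sends $b$ bits, computed from their example by a randomized function chosen in advance. Such a protocol can be simulated, with failure probability $\delta$, by $2nb$ non-adaptive queries of tolerance $\delta/(2^{b+1}n)$ [SVW16]; see also [DF20]. Conversely, a query $q$ can be answered by averaging one-bit messages, each a random sign with mean $q(x,\ell)$. Our SQ bounds therefore give the following.

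**Corollary 1.** *For the classes of Theorem 1, polynomially many users sending one bit each suffice for error $\alpha+\xi$, while error $\alpha-\xi$ requires $b+\log n=\Omega(d)$. For conjunctions together with disjunctions, the same holds with $1/4$ in place of $\alpha$ and $\sqrt{\xi d}$ in place of $d$ in the lower bound.*

## References

- [AD98] J. Aslam and S. Decatur. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. *Information and Computation*, 1998.
- [CHL24] A. da Cunha, M. M. Høgsgaard and K. G. Larsen. Optimal parallelization of boosting. arXiv:2408.16653.
- [DaF19] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
- [DF20] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- [DGJSV10] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. *SIAM J. Computing*, 2010. Numbering follows arXiv:0902.3757.
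- [ENP22] A. Edmonds, A. Nikolov and T. Pitassi. Learning versus refutation in noninteractive local differential privacy. *NeurIPS*, 2022.
- [Fel11] V. Feldman. Distribution-independent evolvability of linear threshold functions. *COLT*, 2011.
- [Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- [FS97] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- [KL23] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. arXiv:2301.09627.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Computing*, 2011.
- [LWY24] X. Lyu, H. Wu and J. Yang. The cost of parallelizing boosting. arXiv:2402.15145.
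- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Sch90] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- [Sha79] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
- [She11] A. Sherstov. The pattern matrix method. *SIAM J. Computing*, 2011.
- [Sim83] H.-U. Simon. A tight Ω(log log n)-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. *FCT*, 1983.
- [Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.
- [SVW16] J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.
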